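\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{On accelerated averaging block Kaczmarz methods for nonlinear systems of equations and their optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two accelerated averaging block Kaczmarz methods are constructed for $m$ nonlinear equations that satisfy the tangential cone condition with any constant $\eta<1$. They need no pseudoinverse and no rank assumption, and they move only along gradients selected by the greedy rule with threshold $\theta$. In terms of a scaled condition number $\chi$, the unaccelerated method takes order $\chi^2$ iterations to halve the error in the worst case. For fixed $\eta$ and $\theta<1$, the first method takes $O(\chi\log m)$ iterations, each with one residual evaluation and one averaged step. The second method reuses each block and takes $O(\min\{\chi^2,(\chi/(1-\theta))^{2/3}\})$ evaluations of a residual and its block of gradients. A matching lower bound is proved for every $\theta$, allowing arbitrary weights, stepsizes and memory.
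\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the consistent nonlinear system
\begin{equation}\label{sys}
F(x)=0,
\end{equation}
where $F=(F_1,\dots,F_m)^T$ is a continuously differentiable function of $x\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm.

The nonlinear Kaczmarz method \cite{WLBG} projects onto one linearized equation at a time. Its greedy block version \cite{ZWZ} treats all equations in
\begin{equation}\label{greedy}
\I(x)=\{i:\ |F_i(x)|^2\ge\theta\|F(x)\|_\infty^2\},\qquad \theta\in(0,1],
\end{equation}
by means of a pseudoinverse. Xiao and Yin \cite{XY} and Lv, Bao, Xing and Li \cite{LBXL} replaced the pseudoinverse by averaging, as Necoara \cite{Nec} did for linear systems. The resulting averaging block nonlinear Kaczmarz (ABNK) method is
\begin{equation}\label{abnk}
x_{k+1}=x_k-\alpha_kq_k,\qquad
q_k=\sum_{i\in\I(x_k)}\omega_k^{(i)}\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|^2}\nabla F_i(x_k),
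\end{equation}
with nonnegative weights of sum one. Its convergence bounds are quadratic in the condition number. Heavy-ball variants were studied in \cite{JBXL,DWZ}. In particular, \cite[Theorem 3.10]{DWZ} gives a smaller convergence factor when the block condition numbers, the momentum parameters and certain angles stay below prescribed constants along the iteration. We know of no result for these methods that lowers the exponent of the condition number under the cone condition alone.

More is known for convex problems. Nesterov's smoothing \cite{Nes05} reduces the exponent from $2$ to $1$ for linear inequalities \cite{SP}, and restarting it gives linear convergence for matrix games \cite{GPS}. Carmon, Jambulapati, Jin and Sidford \cite{CJJS} showed that, up to logarithms, $\epsilon^{-2/3}$ passes over a large family of convex functions are necessary and sufficient to minimize its maximum to accuracy $\epsilon$. These upper bounds do not apply to \eqref{sys}, since the cone condition makes neither $|F_i|$ convex nor $F'$ Lipschitz continuous.

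We obtain both exponents for nonlinear systems while keeping the rule \eqref{greedy}. Let $\chi$ be the condition number defined in \eqref{chi}, and put
\begin{equation}\label{N}
N(\chi,\theta)=\min\Big\{\chi^2,\Big(\frac{\chi}{1-\theta}\Big)^{2/3}\Big\},\qquad N(\chi,1)=\chi^2 .
\end{equation}
For a fixed cone constant, a method with momentum needs $O(\chi\log m/(1-\theta))$ averaged steps per halving of the error (Theorem \ref{thmmom}). Its analysis rests on a convex potential built from the level sets of the $F_i$. A method with block reuse needs $O(N(\chi,\theta))$ evaluations per halving, with no logarithmic factor and under a weaker hypothesis than the cone condition (Theorem \ref{thmreuse}). No method that moves along greedily selected gradients can improve this order (Theorem \ref{thmlower}).

Section \ref{sec2} describes the two methods and Section \ref{sec3} proves their convergence rates. Section \ref{sec4} contains the examples that give the lower bounds, and Section \ref{sec5} concludes.

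\section{The accelerated averaging block nonlinear Kaczmarz methods}\label{sec2}
We begin with the standard hypothesis and the earlier estimates. The latter serve only for comparison.

\begin{definition}[cf.\ \cite{HNS,WLBG}]\rm
The function $F$ satisfies the \emph{tangential cone condition} on a set $D$ with constant $\eta\in[0,1)$ if, for all $i$ and all $x,y\in D$,
\begin{equation}\label{tcc}
|F_i(y)-F_i(x)-\nabla F_i(x)^T(y-x)|\le\eta|F_i(y)-F_i(x)|.
\end{equation}
We then write $\Lambda=(1+\eta)/(1-\eta)$.
\end{definition}

In \cite{XY,LBXL} this condition is stated on $\mathbb R^n$ with $\eta<1/2$, and $F'$ is assumed to have full column rank. With $\I_k=\I(x_k)$, the adaptive stepsize of \cite{XY} gives
\begin{equation}\label{adaptive}
x_{k+1}=x_k-\delta\frac{\|F_{\I_k}(x_k)\|^2}{\|F'_{\I_k}(x_k)^TF_{\I_k}(x_k)\|^2}F'_{\I_k}(x_k)^TF_{\I_k}(x_k).
\end{equation}
According to \cite[Theorem 3.2]{XY}, the squared error contracts by the factor
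\begin{equation}\label{xyfactor}
1-\frac{2(1-\eta)\delta-\delta^2}{1+\eta^2}\cdot\frac{\sigma_{\min}^2(F'_{\I_k}(x_k))}{\sigma_{\max}^2(F'_{\I_k}(x_k))},
\end{equation}
where $\sigma_{\min}$ is the smallest nonzero singular value. The proof needs the error to lie in the row space of the block, and Section \ref{sectwo} shows that \eqref{xyfactor} can fail otherwise. The following estimate does not have this restriction.

\begin{theorem}[{\cite[Theorem 2]{LBXL}}]\label{thmold}
Under the hypotheses just recalled, if $F(x_*)=0$, then \eqref{adaptive} with $\delta=1$ satisfies
\[
\|x_{k+1}-x_*\|^2\le\Big(1-\frac{1-2\eta}{(1+\eta)^2}\cdot\frac{\theta|\I_k|\,\sigma_{\min}^2(F'(x_k))}{m\,\sigma_{\max}^2(F'_{\I_k}(x_k))}\Big)\|x_k-x_*\|^2 .
\]
\end{theorem}
Here the constant $1+\eta^2$ printed in \cite{LBXL} has been replaced by $(1+\eta)^2$, which is what \eqref{tcc} yields.

From now on, fix an initial vector $x_0$ with $F(x_0)\ne0$ and a solution $\bar x$. Let $r=\|x_0-\bar x\|$, let $B_t$ be the closed ball with center $\bar x$ and radius $tr$, and let $B=B_1$. Let $A=F'(\bar x)$, let $P$ be the orthogonal projector onto ${\rm range}(A^T)$, and put
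\[
d(x)=\|P(x-\bar x)\|,\qquad \pi(x)=x-P(x-\bar x).
\]
Under our hypotheses $d(x)$ is the distance from $x\in B$ to the solutions in $B$ (Lemma \ref{lembasic}). Define
\begin{equation}\label{chi}
\rho=\max_{x\in B}\max_i\|\nabla F_i(x)\|,\qquad
\sigma=\inf_{x\in B,\ d(x)>0}\frac{\|F(x)\|_\infty}{d(x)},\qquad \chi=\frac\rho\sigma .
\end{equation}
For a linear system with rows of equal length, $\chi\le\|A\|_F/\sigma_{\min}(A)$. Neither method below needs to know $r$, $\sigma$ or $\chi$.

The first method combines \eqref{abnk} with Nesterov's momentum, in the three-sequence form described in \cite{Tseng}. Let $c_i=\|\nabla F_i(x_0)\|$. Under \eqref{tcc}, an equation whose gradient vanishes somewhere is identically zero, and for this method we discard it. For $\theta<1$, $p\ge2$ and $\eps>0$, write $\bar\eps=(1-\sqrt\theta)\eps$ and
\begin{gather*}
h_\eps(t)=\Big(\frac{(|t|-\sqrt\theta\,\eps)_+}{\bar\eps}\Big)^p,\qquad
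\Phi_\eps(x)=\sum_ih_\eps(F_i(x)),\\
g_\eps(x)=\sum_ic_i\,h_\eps'(F_i(x))\frac{\nabla F_i(x)}{\|\nabla F_i(x)\|}.
\end{gather*}
The operator norm from $\ell_2$ to $\ell_p$ is denoted by $\|\cdot\|_{2\to p}$.

\begin{algorithm}[ht]
\caption{ABNK method with momentum}\label{algmom}
\begin{algorithmic}[1]
\Require $x_0$, $\eta$, $\theta\in(0,1)$, $p\ge2$ and $L_0\ge\|F'(x_0)\|_{2\to p}$
\State $\Gamma=2\Lambda$, $L=\Gamma L_0$, $u=x_0$, $R=\|F(x_0)\|_p/L$, $\eps=\|F(x_0)\|_p/(1-\sqrt\theta)$
\Loop\Comment{one cycle}
\State $y_0=z_0=u$
\For{$k=0,1,\dots$}\Comment{one iteration}
\State $\gamma_k=\dfrac{2\Gamma^2}{k+2\Gamma^2}$,\quad $\eps_k=\dfrac{3\Gamma pLR\gamma_k}{1-\sqrt\theta}$,\quad $v_k=(1-\gamma_k)y_k+\gamma_kz_k$
\State \textbf{if} $\Phi_{\eps_k}(v_k)>1$, set $R\gets2R$ and end the cycle (failure)
\State \textbf{if} $\eps_k\le\eps/2$, set $(u,R,\eps)\gets(v_k,R/2,\eps/2)$ and end the cycle (success)
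\State $y_{k+1}=v_k-2\Gamma R^2\gamma_k^2\,g_{\eps_k}(v_k)$,\quad $z_{k+1}=z_k-2\Gamma R^2\gamma_k\,g_{\eps_k}(v_k)$
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{remform}
If $\Phi_{\eps_k}(v_k)\le1$, then $\|F(v_k)\|_\infty\le\eps_k$, so only indices in $\I(v_k)$ contribute to $g_{\eps_k}(v_k)$. Moreover, $th_\eps'(t)\ge0$. Hence $y_{k+1}$ arises from $v_k$ by a step of the form \eqref{abnk}, and
\[
v_{k+1}=y_{k+1}+\frac{k}{k+1+2\Gamma^2}(y_{k+1}-y_k).
\]
The full Jacobian is used only once, to obtain the $c_i$ and $L_0$.
\end{remark}

The second method makes several averaged steps with each block of gradients. For $i\in\I(x)$ and $\emptyset\ne J\subseteq\I(x)$, put
\begin{gather*}
a_i(x)={\rm sign}(F_i(x))\nabla F_i(x),\qquad b_i(z;x)=\tfrac78(1-\eta)|F_i(x)|+a_i(x)^T(z-x),\\
T(z;x,J)=z-\frac{\sum_{i\in J}b_i(z;x)^2}{\|\sum_{i\in J}b_i(z;x)a_i(x)\|^2}\sum_{i\in J}b_i(z;x)a_i(x).
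\end{gather*}
In particular, $T(x;x,\I(x))$ is the step \eqref{adaptive} with $\delta=\frac78(1-\eta)$.

\begin{algorithm}[ht]
\caption{ABNK method with block reuse}\label{algreuse}
\begin{algorithmic}[1]
\Require $x_0$, $\eta$ and $\theta\in[1/4,1]$
\State $u=x_0$
\While{$F(u)\ne0$}\Comment{one cycle}
\State $M=\|F(u)\|_\infty$, $x=z=u$
\Repeat\Comment{one iteration}
\While{$J=\{i\in\I(x): b_i(z;x)>\frac38(1-\eta)|F_i(x)|\}$ is nonempty}
\State $z\gets T(z;x,J)$
\EndWhile
\State $w=z$, $W=\|F(w)\|_\infty$
\If{$W\le M/2$}
\State $x\gets w$
\Else
\State $\gamma=(1-\sqrt\theta)\|F(x)\|_\infty/(8\Lambda W)$
\State $x\gets x+\gamma(w-x)$,\quad $z\gets T(w;w,\I(w))$
\EndIf
\Until{$\|F(x)\|_\infty\le M/2$}
\State $u\gets x$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{remtheta}
An iteration of Algorithm \ref{algreuse} evaluates the residual and the greedy block of gradients at no more than two points. The innermost loop uses only the stored block. For $\theta<1/4$ we run the algorithm with threshold $1/4$. Its blocks are then subsets of \eqref{greedy}, and $N(\chi,1/4)\le(4/3)^{2/3}N(\chi,\theta)$.
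\end{remark}

\section{Convergence analysis}\label{sec3}
Algorithm \ref{algreuse} will be analyzed under the relaxed cone condition
\begin{equation}\label{rtcc}
|F_i(y)-F_i(x)-\nabla F_i(x)^T(y-x)|\le\eta|F_i(y)-F_i(x)|+\zeta\|P(y-x)\|
\end{equation}
for all $i$ and all $x,y\in B$, where $\eta\in[0,1)$ and $\zeta\ge0$. The case $\zeta=0$ is \eqref{tcc} on $B$. Two elementary lemmas come first.

\begin{lemma}\label{lembasic}
Assume \eqref{rtcc} and let $x\in B$. Then $\pi(x)\in B$, $F(\pi(x))=0$ and $\|F(x)\|_\infty\le\rho\,d(x)$. If $\sigma>0$, the solutions in $B$ are exactly the points of $B$ at which $d$ vanishes. If $\zeta=0$, then
\begin{equation}\label{eb}
\sigma_{\min}(A)\,d(x)\le(1+\eta)\|F(x)\|,\qquad 1\le\chi\le\frac{(1+\eta)\sqrt m\,\rho}{\sigma_{\min}(A)} .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\pi(x)-\bar x=(I-P)(x-\bar x)$ has norm at most $r$ and is annihilated by $A$ and $P$. So \eqref{rtcc} for the pair $(\bar x,\pi(x))$ reads $|F_i(\pi(x))|\le\eta|F_i(\pi(x))|$, and $F(\pi(x))=0$. The next two assertions follow from the mean value theorem and the definition of $\sigma$. If $\zeta=0$, then $\|A(x-\bar x)\|\le(1+\eta)\|F(x)\|$, which gives \eqref{eb}.
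\end{proof}

\begin{lemma}\label{lemstep}
Let $\|a_i\|\le\rho$ and $a_i^T(z-x_*)\ge b_i>0$ for $i$ in a nonempty finite set. Put $s=\sum b_i^2$ and $g=\sum b_ia_i$. Then $g\ne0$, and $z^+=z-sg/\|g\|^2$ satisfies
\[
\|z^+-x_*\|^2\le\|z-x_*\|^2-\rho^{-2}\min_ib_i^2 .
\]
\end{lemma}
\begin{proof}
Since $g^T(z-x_*)\ge s>0$, the squared distance decreases by at least $s^2/\|g\|^2$. Also $\|g\|\le\rho\sum b_i\le\rho s/\min_i b_i$.
\end{proof}

Under \eqref{tcc}, this standard estimate with $b_i=(1-\eta)|F_i(x_k)|$ shows that \eqref{adaptive} with $\delta=1-\eta$ satisfies
\begin{equation}\label{baseline}
d(x_{k+1})^2\le\big(1-\theta(1-\eta)^2\chi^{-2}\big)d(x_k)^2 .
\end{equation}
This is the form of the unaccelerated rate with which we compare.

\subsection{Averaging block nonlinear Kaczmarz method with momentum}\label{secmom}
Throughout this subsection, \eqref{tcc} is assumed on the open ball $D$ with center $\bar x$ and radius $50r$. The constants $\Gamma$ and $L$ are those of Algorithm \ref{algmom}.

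For $t\in F_i(D)$, choose $x\in D$ with $F_i(x)=t$ and put
\[
\nu_{i,t}=\nabla F_i(x)/\|\nabla F_i(x)\|,\qquad \ell_{i,t}(y)=\nu_{i,t}^T(y-x).
\]
Since $\eta<1$, condition \eqref{tcc} gives
\begin{equation}\label{sign}
{\rm sign}\,\ell_{i,t}(y)={\rm sign}(F_i(y)-t),\qquad y\in D.
\end{equation}
Thus the level sets are flat, a fact that goes back to \cite{HNS}. They need not be parallel, as quotients of affine functions show. By \eqref{sign}, $\ell_{i,t}$ does not depend on the choice of $x$. It is continuous in $t$, because $F_i$ maps a short segment through $x$ in the direction $\nu_{i,t}$ homeomorphically onto a neighborhood of $t$.

\begin{lemma}\label{lemlevel}
For $y\in B_3$ and $t\in F_i(B_3)$,
\begin{gather}
\|F'(y)\|_{2\to p}\le L,\qquad c_i\le\Gamma\|\nabla F_i(y)\|,\label{lip}\\
\|\nu_{i,F_i(y)}-\nu_{i,t}\|\le|\ell_{i,t}(y)|/(20r),\label{angle}\\
\Gamma^{-1}|F_i(y)-t|\le c_i|\ell_{i,t}(y)|\le\Gamma|F_i(y)-t|.\label{slope}
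\end{gather}
\end{lemma}
\begin{proof}
Let $x,x'\in B_9$ with $\|x-x'\|\le10r$, and let $\|q\|=40r$. Then $x+q\in D$, and \eqref{tcc} gives
\begin{align*}
|\nabla F_i(x)^Tq|&\le(1+\eta)|F_i(x+q)-F_i(x)|\\
&\le\Lambda\big(|\nabla F_i(x')^T(x+q-x')|+|\nabla F_i(x')^T(x-x')|\big).
\end{align*}
Hence $\|\nabla F_i(x)\|\le\frac32\Lambda\|\nabla F_i(x')\|$ and $\|F'(x)\|_{2\to p}\le\frac32\Lambda\|F'(x')\|_{2\to p}$. Taking either point to be $x_0$ proves \eqref{lip}, and also
\begin{equation}\label{grad}
\frac{2c_i}{3\Lambda}\le\|\nabla F_i(x)\|\le\frac{3\Lambda c_i}2,\qquad x\in B_9 .
\end{equation}

We prove \eqref{angle} for all $y\in B_9$. Write $\nu=\nu_{i,F_i(y)}$ and $\nu'=\nu_{i,t}$. We may assume $\nu\ne\nu'$ and, by symmetry, $F_i(y)>t$. The vector $q=40r(\nu-\nu')/\|\nu-\nu'\|$ satisfies $\nu^Tq=-\nu'^Tq=20r\|\nu-\nu'\|>0$. By \eqref{sign}, $F_i(y+q)>F_i(y)>t$, and therefore
\[
0<\ell_{i,t}(y+q)=\ell_{i,t}(y)-20r\|\nu-\nu'\|.
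\]

Finally, let $y\in B_3$ and $\ell=\ell_{i,t}(y)$, so that $|\ell|\le6r$. The segment from $y$ to $y-\ell\nu'$ lies in $B_9$ and ends on the level $t$. Thus $F_i(y)-t=\ell\,\nabla F_i(w)^T\nu'$ for some $w$ on this segment. By \eqref{angle}, $\nu_{i,F_i(w)}^T\nu'\ge1-\frac12(6/20)^2\ge\frac34$. Together with \eqref{grad}, this proves \eqref{slope}.
\end{proof}

The field $g_\eps$ need not be a gradient. We compare it with the potential and the field
\[
f_\eps(x)=\sum_ic_i\int_0^{F_i(x)}h_\eps''(t)\,\ell_{i,t}(x)\,dt,\qquad
G_\eps(x)=\sum_ic_i\int_0^{F_i(x)}h_\eps''(t)\,\nu_{i,t}\,dt .
\]
Neither is computed by the algorithm. The potential is a weighted integral of distances to half-spaces, and it vanishes at solutions. When the level sets of each $F_i$ are parallel, it is a matching loss in the sense of \cite{AHW}, and $G_\eps=g_\eps$.

\begin{lemma}\label{lempot}
For $x,y\in B_3$, let $\mathcal R=f_\eps(y)-f_\eps(x)-G_\eps(x)^T(y-x)$.
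\begin{enumerate}
\item[(a)] $\mathcal R\ge0$, so $f_\eps$ is convex on $B_3$. Moreover, $\Phi_\eps(y)\le\Gamma f_\eps(y)$.
\item[(b)] $\Phi_\eps(y)^{1/p}\le\Phi_\eps(x)^{1/p}+L\|y-x\|/\bar\eps$ and $\|g_\eps(x)\|\le\Gamma pL\,\Phi_\eps(x)^{1-1/p}/\bar\eps$.
\item[(c)] If $\Phi_\eps(x)\le1$ and $\|y-x\|\le\bar\eps/(4pL)$, then $\mathcal R\le\Gamma p^2L^2\|y-x\|^2/\bar\eps^{\,2}$.
\item[(d)] $\|g_\eps(x)-G_\eps(x)\|\le f_\eps(x)/(20r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\ell_{i,t}$ is affine with gradient $\nu_{i,t}$,
\[
\mathcal R=\sum_ic_i\int_{F_i(x)}^{F_i(y)}h_\eps''(t)\,\ell_{i,t}(y)\,dt .
\]
Put $\Delta=F(y)-F(x)$. By \eqref{sign} and \eqref{slope}, $\Gamma^{-1}\mathcal R_0\le\mathcal R\le\Gamma\mathcal R_0$, where
\[
\mathcal R_0=\sum_i\int_{F_i(x)}^{F_i(y)}h_\eps''(t)(F_i(y)-t)\,dt
=\int_0^1(1-s)\sum_ih_\eps''(F_i(x)+s\Delta_i)\Delta_i^2\,ds\ge0 .
\]
For $x=\bar x$ we have $\mathcal R=f_\eps(y)$ and $\mathcal R_0=\Phi_\eps(y)$. This proves (a).

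By \eqref{lip}, $\|\Delta\|_p\le L\|y-x\|$, so Minkowski's inequality gives the first part of (b). Also $g_\eps(x)=F'(x)^Tw$ with $|w_i|\le\Gamma|h_\eps'(F_i(x))|$, and $\|F'(x)^Tw\|\le L\|w\|_{p/(p-1)}$. This gives the second part.

The inequalities of H\"older and Minkowski yield
\[
\mathcal R_0\le\frac{p(p-1)}{2\bar\eps^{\,2}}\Big(\Phi_\eps(x)^{1/p}+\frac{\|\Delta\|_p}{\bar\eps}\Big)^{p-2}\|\Delta\|_p^2 ,
\]
and (c) follows from $(1+\frac1{4p})^{p-2}<2$. For (d), apply \eqref{angle} and \eqref{sign} to
\[
g_\eps(x)-G_\eps(x)=\sum_ic_i\int_0^{F_i(x)}h_\eps''(t)(\nu_{i,F_i(x)}-\nu_{i,t})\,dt.\qedhere
\]
\end{proof}

The next lemma allows the threshold to decrease at every iteration.

\begin{lemma}\label{lemshrink}
Let $y\in B_3$, let $x_*\in B$ be a solution, and let $\tilde y=(1-\gamma)y+\gamma x_*$ with $\gamma\in[0,1]$. If $\eps'\le\eps\le(1+\gamma/\Gamma^2)\eps'$, then $f_{\eps'}(\tilde y)\le f_\eps(y)$.
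\end{lemma}
\begin{proof}
We compare the $i$-th summands, denoted by $f^i$. By symmetry, assume $\tau=F_i(y)\ge0$. Since $\ell_{i,0}(\tilde y)\ge0\ge\ell_{i,\tau}(\tilde y)$, the value $\tilde\tau=F_i(\tilde y)$ lies in $[0,\tau]$. Put $s=\gamma\tau/\Gamma^2$. For $t\in[0,\tau]$, \eqref{sign} and \eqref{slope} give
\[
c_i(\ell_{i,t}(y)-\ell_{i,t}(\tilde y))=\gamma c_i(\ell_{i,t}(y)-\ell_{i,t}(x_*))\ge\gamma\,\frac{(\tau-t)+t}{\Gamma}=\Gamma s .
\]
For $t\in[\tilde\tau,\tau]$ we also have $c_i\ell_{i,t}(\tilde y)\ge-\Gamma(t-\tilde\tau)$, and hence $c_i\ell_{i,t}(y)\ge\Gamma(\tilde\tau+s-t)$. The choice $t=\tau$ shows that $\tilde\tau+s\le\tau$. Therefore
\begin{align*}
f^i_\eps(y)-f^i_\eps(\tilde y)&\ge\Gamma s\,h_\eps'(\tilde\tau)+\Gamma\int_{\tilde\tau}^{\tilde\tau+s}h_\eps''(t)(\tilde\tau+s-t)\,dt\\
&=\Gamma\big(h_\eps(\tilde\tau+s)-h_\eps(\tilde\tau)\big).
\end{align*}
On the other hand, $h_{\eps'}''\ge h_\eps''$, so \eqref{slope} gives
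\[
f^i_{\eps'}(\tilde y)-f^i_\eps(\tilde y)\le\Gamma\big(h_{\eps'}(\tilde\tau)-h_\eps(\tilde\tau)\big).
\]
The claim follows because $h_{\eps'}(\tilde\tau)=h_\eps(\tilde\tau\eps/\eps')\le h_\eps(\tilde\tau+s)$.
\end{proof}

\begin{lemma}\label{lemcycle}
Consider a cycle of Algorithm \ref{algmom} that starts at $u$, and let $x_*\in B$ be a solution with $r_*=\|u-x_*\|\le r$. Then all points $v_k,y_k,z_k$ of the cycle lie within distance $r_*$ of $x_*$. If $R\ge r_*$, the cycle does not fail.
\end{lemma}
\begin{proof}
Write $f_k=f_{\eps_k}$, $\Phi_k=\Phi_{\eps_k}$ and $\mu=1/(2\Gamma R^2)$, and note that $\bar\eps_k=3\Gamma pLR\gamma_k$. Define
\[
\tilde y_k=(1-\gamma_k)y_k+\gamma_kx_*,\qquad E_k=f_k(\tilde y_k)+\frac\mu2\|z_k-x_*\|^2 .
\]
Since $\gamma_0=1$, we have $E_0=\mu r_*^2/2$. We show by induction that $E_k\le E_0$ and $\|y_k-x_*\|\le r_*$. These two inequalities also place $z_k$ and $v_k$ within distance $r_*$ of $x_*$.

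Suppose that they hold for $k$ and that the update is carried out, so $\Phi_k(v_k)\le1$. Put $g=g_{\eps_k}(v_k)$, $G=G_{\eps_k}(v_k)$ and $\Delta=z_{k+1}-z_k=-\gamma_kg/\mu$. Then
\[
y_{k+1}=v_k+\gamma_k\Delta=(1-\gamma_k)y_k+\gamma_kz_{k+1}=\tilde y_k+\gamma_k(z_{k+1}-x_*).
\]
By Lemma \ref{lempot}(b) and $1-1/p\ge1/p$,
\[
\|y_{k+1}-v_k\|\le\frac{2\bar\eps_k}{9pL}\Phi_k(v_k)^{1/p}\le\min\Big\{\frac{\bar\eps_k}{4pL},\,r_*\Big\},
\]
where we used $\Phi_k(v_k)^{1/p}\le Lr_*/\bar\eps_k$. So $y_{k+1}\in B_3$. Since $\Gamma p^2L^2\gamma_k^2/\bar\eps_k^{\,2}=2\mu/9$, parts (c) and (a) of that lemma give
\[
f_k(y_{k+1})\le f_k(\tilde y_k)+\gamma_kG^T(z_{k+1}-x_*)+\frac\mu4\|\Delta\|^2 .
\]
Inserting the identity $\gamma_kg^T(z_{k+1}-x_*)=\frac\mu2(\|z_k-x_*\|^2-\|z_{k+1}-x_*\|^2-\|\Delta\|^2)$, we obtain
\begin{equation}\label{energy}
f_k(y_{k+1})+\frac\mu2\|z_{k+1}-x_*\|^2\le E_k-\frac\mu4\|\Delta\|^2+\gamma_k\|g-G\|(r+\|\Delta\|).
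\end{equation}

We now bound the last term. By (a), $f_k(v_k)\le G^T(v_k-x_*)\le r\|G\|$, so (d) gives $\|g-G\|\le\|G\|/20$. Hence $\|G\|\le\frac{20}{19}\|g\|$ and $\|g-G\|\le\frac1{19}\|g\|$. As $\gamma_k\|g\|=\mu\|\Delta\|$, part (a) also gives $f_k(v_k)\le f_k(y_{k+1})+\frac{20}{19}\mu\|\Delta\|^2$. Using (d) again,
\[
\gamma_k\|g-G\|(r+\|\Delta\|)\le\frac{\gamma_k}{20}f_k(v_k)+\frac\mu{19}\|\Delta\|^2
\le\frac{\gamma_k}{20}f_k(y_{k+1})+\frac{2\mu}{19}\|\Delta\|^2 .
\]
Thus \eqref{energy} yields
\begin{equation}\label{energy2}
\Big(1-\frac{\gamma_k}{20}\Big)f_k(y_{k+1})+\frac\mu2\|z_{k+1}-x_*\|^2\le E_k .
\end{equation}
In particular $z_{k+1}$, and hence $y_{k+1}$, lies within distance $r_*$ of $x_*$.

Let $\hat\gamma=\gamma_{k+1}/(2-\gamma_{k+1})=\Gamma^2/(k+1+\Gamma^2)$ and $\hat y=(1-\hat\gamma)y_{k+1}+\hat\gamma x_*$. Then
\[
\tilde y_{k+1}=\Big(1-\frac{\gamma_{k+1}}2\Big)\hat y+\frac{\gamma_{k+1}}2x_*,\qquad
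\frac{\eps_k}{\eps_{k+1}}=1+\frac1{k+2\Gamma^2}\le1+\frac{\hat\gamma}{\Gamma^2}.
\]
Convexity and Lemma \ref{lemshrink} give $f_{k+1}(\tilde y_{k+1})\le(1-\gamma_{k+1}/2)f_k(y_{k+1})$. Since $\gamma_{k+1}\ge\gamma_k/2$, \eqref{energy2} implies $E_{k+1}\le E_k$. This completes the induction.

If $R\ge r_*$, then $\Phi_k(\tilde y_k)\le\Gamma E_0\le1/4$ and $\|v_k-\tilde y_k\|\le\gamma_kR$. Lemma \ref{lempot}(b) gives
\[
\Phi_k(v_k)^{1/p}\le4^{-1/p}+\frac1{3\Gamma p}\le1,
\]
because $4^{-s}\le1-s$ for $s\in[0,1/2]$. So the cycle does not fail.
\end{proof}

Lemma \ref{lemcycle} shows that a failure certifies that $R$ is too small. Counting the cycles now gives the first main result.

\begin{theorem}\label{thmmom}
Let $F$ satisfy \eqref{tcc} with $\eta<1$ on the open ball with center $\bar x$ and radius $50r$, and let $\theta\in(0,1)$. Then the points $u$ of Algorithm \ref{algmom} converge to a solution. For every integer $j\ge1$, the bound $d(u)\le2^{-j}d(x_0)$ is reached within $(j+3)K$ iterations, where $K$ is as follows.
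\begin{enumerate}
\item[(a)] For $p=\max\{2,\ln m\}$ and $L_0=(\sum_ic_i^p)^{1/p}$,
\[
K=\frac{66\,\Gamma^4\,p\,\chi}{1-\sqrt\theta}.
\]
\item[(b)] For $p=2$ and $L_0=\|F'(x_0)\|_2$,
\[
K=\frac{96\,\Gamma^4\,(1+\sqrt{\theta m})}{1-\sqrt\theta}\cdot\frac{\|F'(x_0)\|_2}{\sigma_{\min}(A)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $d_0=d(x_0)$, $Q=R/\eps$, $C=12\Gamma^3pL/(1-\sqrt\theta)$ and
\[
H=\sup\{d(x)/\eps:\ x\in B,\ \eps>0,\ \Phi_\eps(x)\le1\}.
\]
Then $H\le1/\sigma$, since $\Phi_\eps(x)\le1$ implies $\|F(x)\|_\infty\le\eps$. Every cycle starts with $\Phi_\eps(u)\le1$, because this holds initially and $\Phi_\eps$ is nonincreasing in $\eps$.

Lemma \ref{lemcycle} with $x_*=\bar x$ shows that $u$ stays in $B$. With $x_*=\pi(u)$, it shows that $d(u)$ never increases and that a cycle can fail only if $R<d(u)\le\min\{d_0,H\eps\}$. Initially $R\le d_0\le H\eps$, by \eqref{lip}. A failure doubles $Q$ and a success leaves it unchanged. Hence, at all times,
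\[
R\le2d_0,\qquad (1-\sqrt\theta)/L\le Q\le2H .
\]
The condition $\eps_k\le\eps/2$ is equivalent to $k+2\Gamma^2\ge CQ$. As $CQ\ge2\Gamma^2\ge2$, a cycle has at most $CQ$ iterations.

The failed cycles have $Q<H$, and their values of $Q$ double, so together they take at most $2CH$ iterations. The successful cycles that start with $\eps>d_0/H$ have $Q\le2d_0/\eps$, and their values of $\eps$ halve, so together they take at most $4CH$ iterations. The next $j$ successful cycles take at most $2CH$ iterations each, and afterwards $d(u)\le H\eps\le2^{-j}d_0$. The total is at most $2CH(j+3)$. A success moves $u$ by at most $2d(u)\le2H\eps$, so the points $u$ converge, and their limit is a solution.

In case (a), $\|F'(x_0)\|_{2\to p}\le L_0\le m^{1/p}\rho\le e\rho$ and $24e<66$, so $2CH\le K$. In case (b), $\Phi_\eps(x)\le1$ implies $\|F(x)\|\le(1+\sqrt{\theta m})\eps$. Then \eqref{eb} gives $H\le2(1+\sqrt{\theta m})/\sigma_{\min}(A)$, and again $2CH\le K$.
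\end{proof}

\begin{remark}
For fixed $\eta$ and $\theta$, part (a) replaces the $\chi^2$ of \eqref{baseline} by $\chi\log m$. If $\kappa$ is the spectral condition number of the Jacobian, part (b) replaces the worst-case count $m\kappa^2$ from Theorem \ref{thmold} by $\sqrt m\,\kappa$. The dependence on $\eta$ is worse than in \eqref{baseline}, and the constants have not been optimized, so the gain concerns ill-conditioned systems.
\end{remark}

\subsection{Averaging block nonlinear Kaczmarz method with block reuse}
In this subsection only \eqref{rtcc} on $B$ is assumed, with
\begin{equation}\label{small}
\sigma>0,\qquad \zeta\le(1-\eta)\sigma/32 .
\end{equation}
The proof uses an alternative in the spirit of width reduction \cite{CKMST}. If $W$ is small, then $x$ takes a long step and its residual decreases. If $W$ is large, then the step at $w$ brings $z$ much closer to the solutions.

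\begin{lemma}\label{lemreuse}
Let a cycle of Algorithm \ref{algreuse} start at $u\in B$, and put $\chi_u=\rho\,d(u)/M\in[1,\chi]$. No point of the cycle is farther than $u$ from any solution in $B$. The cycle has at most $29\Lambda^2N(\chi_u,\theta)$ iterations and applies $T$ at most $114\Lambda^2\chi_u^2$ times.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the convex set of all $v$ such that $\|v-x_*\|\le\|u-x_*\|$ for every solution $x_*\in B$. The choices $x_*=\bar x$ and $x_*=\pi(u)$ show that $\mathcal C\subseteq B$ and that $d\le d(u)$ on $\mathcal C$.

Suppose that $v\in\mathcal C$, $\|F(v)\|_\infty>M/2$ and $i\in\I(v)$. Then $|F_i(v)|>M/4$, and \eqref{small} gives
\begin{equation}\label{defect}
\zeta d(u)\le\frac{(1-\eta)M}{32}\le\frac{(1-\eta)|F_i(v)|}8 .
\end{equation}
For each solution $x_*\in B$ we have $\|P(v-x_*)\|=d(v)$. So \eqref{rtcc} yields $a_i(v)^T(v-x_*)\ge\frac78(1-\eta)|F_i(v)|$. Equivalently, $a_i(v)^T(z-x_*)\ge b_i(z;v)$ for all $z$.

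By induction, Lemma \ref{lemstep} applies to every use of $T$, and $x,z,w$ stay in $\mathcal C$. In the innermost loop, $\min b_i\ge\frac3{32}(1-\eta)M$. In the step at $w$, $\min b_i\ge\frac7{16}(1-\eta)W>\frac7{32}(1-\eta)M$. Summing the decreases of $\|z-\pi(u)\|^2$ shows that $T$ is applied at most $(32/3)^2\Lambda^2\chi_u^2\le114\Lambda^2\chi_u^2$ times.

Suppose that the iterations $k=0,\dots,K-1$ do not end the cycle. Let $M_k$ be the value of $\|F(x)\|_\infty$ at the start of iteration $k$, and let $W_k$ be its value of $W$. Then $W_k>M/2$, and the same summation gives
\begin{equation}\label{sumW}
\sum_{k<K}W_k^2\le\Big(\frac{16}7\Lambda\chi_uM\Big)^2 .
\end{equation}
Hence $K\le21\Lambda^2\chi_u^2$.

Next we show by induction that $M_k\le M$ and
\begin{equation}\label{decrease}
M_{k+1}\le\Big(1-\frac\gamma{4\Lambda}\Big)M_k,\qquad \gamma=\frac{(1-\sqrt\theta)M_k}{8\Lambda W_k}.
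\end{equation}
Since $M_k\le M<2W_k$, we have $\gamma\le(1-\sqrt\theta)/4$. Put $x^+=x+\gamma(w-x)$, $\Delta_i=F_i(x^+)-F_i(x)$ and $t_i=\nabla F_i(x)^T(w-x)$. As $\|P(w-x)\|\le2d(u)$, condition \eqref{rtcc} gives
\begin{equation}\label{twice}
|t_i|\le(1+\eta)(M_k+W_k)+2\zeta d(u),\qquad
|\Delta_i-\gamma t_i|\le\eta|\Delta_i|+2\gamma\zeta d(u).
\end{equation}
By \eqref{defect}, it follows that for all $i$
\[
|\Delta_i|\le\gamma\big(\Lambda(M_k+W_k)+M/8\big)\le4\gamma\Lambda W_k=\tfrac12(1-\sqrt\theta)M_k .
\]
If $i\notin\I(x)$, then $|F_i(x^+)|\le(1-\frac12(1-\sqrt\theta))M_k\le(1-\frac\gamma{4\Lambda})M_k$.

If $i\in\I(x)$, let $s_i={\rm sign}F_i(x)$. The innermost loop has stopped, so $s_it_i\le-\frac12(1-\eta)|F_i(x)|$. By \eqref{twice} and \eqref{defect},
\[
s_i\Delta_i-\eta|\Delta_i|\le-\frac\gamma4(1-\eta)|F_i(x)| .
\]
Thus $s_i\Delta_i\le0$ and $|\Delta_i|\ge\frac\gamma{4\Lambda}|F_i(x)|$. Also $|\Delta_i|\le M_k/4<|F_i(x)|$. Hence $|F_i(x^+)|\le(1-\frac\gamma{4\Lambda})|F_i(x)|$, which proves \eqref{decrease}.

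Since $1-\sqrt\theta\ge(1-\theta)/2$, \eqref{decrease} implies
\[
\frac1{M_{k+1}}\ge\frac1{M_k}+\frac{1-\theta}{64\Lambda^2W_k}.
\]
We sum over $k<K$ and use $M_K>M/2$, Jensen's inequality and \eqref{sumW}. This gives
\[
\frac1M\ge\frac{1-\theta}{64\Lambda^2}\sum_{k<K}\frac1{W_k}\ge\frac{1-\theta}{64\Lambda^2}\cdot\frac{7K^{3/2}}{16\Lambda\chi_uM}.
\]
For $\theta<1$ it follows that $K\le28\Lambda^2(\chi_u/(1-\theta))^{2/3}$. Since $N(\chi_u,\theta)\ge1$, the two bounds on $K$ give $K+1\le29\Lambda^2N(\chi_u,\theta)$.
\end{proof}

Every cycle at least halves the residual. The second main result converts this into a bound for the error.

\begin{theorem}\label{thmreuse}
Let $F$ satisfy \eqref{tcc} on $B$ with $\eta<1$, or more generally \eqref{rtcc} and \eqref{small}. Then the points $u$ of Algorithm \ref{algreuse} reach or converge to a solution. For every integer $j\ge1$, the bound $d(u)\le2^{-j}d(x_0)$ is reached within
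\[
108\,\Lambda^2\min\Big\{\chi^2,\Big(\frac\chi{1-\theta}\Big)^{2/3}\Big\}\,j
\]
iterations, which contain at most $266\Lambda^2\chi^2j$ averaged steps in total.
\end{theorem}
\begin{proof}
Under \eqref{tcc}, condition \eqref{small} holds with $\zeta=0$ by Lemma \ref{lembasic}. Let $u_0,u_1,\dots$ be the successive values of $u$, beginning with any cycle. By Lemma \ref{lemreuse}, $d(u_l)$ is nonincreasing and
\[
\|u_{l+1}-u_l\|\le2d(u_l)\le2^{1-l}\|F(u_0)\|_\infty/\sigma .
\]
This proves convergence. Let $l$ be the last index with $d(u_l)>d(u_0)/2$. Then $\chi_{u_l}\le\chi$ and
\[
\chi_{u_{l-i}}\le\frac{\rho\,d(u_0)}{2^i\|F(u_l)\|_\infty}\le2^{1-i}\chi,\qquad1\le i\le l .
\]
For $0<t\le1$ we have $N(t\chi,\theta)\le t^{2/3}N(\chi,\theta)$. Hence the cycles $0,\dots,l$, which halve $d$, have at most
\[
29\Lambda^2N(\chi,\theta)\Big(1+\frac1{1-2^{-2/3}}\Big)\le108\Lambda^2N(\chi,\theta)
\]
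iterations. They contain at most $114\Lambda^2\chi^2(1+4/3)=266\Lambda^2\chi^2$ averaged steps. Applying this $j$ times proves the theorem.
\end{proof}

\begin{remark}
For fixed $\theta<1$, the factor $\chi^2$ in the number of evaluations given by \eqref{baseline} is replaced by its cube root, with the same order of dependence on $\eta$. The number of averaged steps on stored blocks is still bounded only by $O(\Lambda^2\chi^2)$. That count is the one reduced by Algorithm \ref{algmom}.
\end{remark}

\begin{remark}
Unlike \eqref{tcc}, condition \eqref{rtcc} permits curved level sets. Let $F$ be any continuously differentiable function for which $A$ has full column rank, and put $\zeta=\sigma_{\min}(A)/(33\sqrt m)$. For small $r$ we have $\|\nabla F_i(x)-\nabla F_i(y)\|\le\zeta$ on $B$. Then \eqref{rtcc} holds with $\eta=0$, and $\sigma\ge\sigma_{\min}(A)/\sqrt m-\zeta=32\zeta$. So Theorem \ref{thmreuse} applies near every such solution.
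\end{remark}

\section{Worst-case examples}\label{sec4}
Both examples are linear, so they satisfy \eqref{tcc} on $\mathbb R^n$ with $\eta=0$. Coordinates are indicated by superscripts in parentheses.

\subsection{Bidiagonal system problem}
Call $x_0,x_1,\dots$ a \emph{greedy block sequence} if
\begin{equation}\label{span}
x_k\in x_0+{\rm span}\{\nabla F_i(x_j):\ j<k,\ i\in\I(x_j)\}\qquad\text{for all }k.
\end{equation}
This covers \eqref{abnk} with arbitrary weights, stepsizes and momentum, as well as the pseudoinverse method of \cite{ZWZ}. It also covers the points at which Algorithms \ref{algmom} and \ref{algreuse} evaluate $F$. The next proof is a chain argument of the kind used in \cite{Nes04,CJJS}, with the chain adapted to $\theta$.

\begin{theorem}\label{thmlower}
Let $\theta\in(0,1]$ and let $\chi_0>0$ satisfy $N(\chi_0,\theta)\ge4$. There is a nonsingular linear system with $\chi\le\chi_0$ on which every greedy block sequence with $x_0=0$ satisfies
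\[
\|x_k-\bar x\|>\tfrac12\|x_0-\bar x\|\qquad\text{for all }k\le N(\chi_0,\theta)/40 .
\]
\end{theorem}
\begin{proof}
Put
\[
m=n=\lfloor N(\chi_0,\theta)/2\rfloor,\qquad \omega=1-\frac1m,\qquad \beta=1-\frac1{\max\{1,m(1-\theta)\}}.
\]
Let $A$ have $1$ on the diagonal, $-\beta$ on the subdiagonal and zeros elsewhere. Let $\bar x^{(i)}=\omega^i$ and $F(x)=A(x-\bar x)$. Since $\rho\le\sqrt2$ and $\sigma_{\min}(A)\ge1-\beta$, \eqref{eb} gives
\[
\chi\le\sqrt{2m}\,\max\{1,m(1-\theta)\}\le\chi_0 .
\]
Moreover, $(1-\sqrt\theta)(1-\beta)<1/m\le1-\beta$, which means that $0\le\omega-\beta<\sqrt\theta(1-\beta)$.

Suppose that $x$ is supported on the first $k<m$ coordinates. Then
\[
\sum_{i=1}^{k+1}\beta^{k+1-i}F_i(x)=(x-\bar x)^{(k+1)}=-\omega^{k+1},
\]
so $\|F(x)\|_\infty\ge(1-\beta)\omega^{k+1}$. For $i\ge k+2$,
\[
|F_i(x)|=\omega^{i-1}(\omega-\beta)<\sqrt\theta\,\|F(x)\|_\infty .
\]
Thus $\I(x)\subseteq\{1,\dots,k+1\}$, and these rows are supported on the first $k+1$ coordinates. By induction, $x_k$ is supported on the first $k$ coordinates. As $\omega^{m-1}\ge1/e$, for $k\le m/10$ we obtain
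\[
\frac{\|x_k-\bar x\|^2}{\|\bar x\|^2}\ge1-\frac{k\omega^2}{m\omega^{2m}}\ge1-\frac{e^2}{10}>\frac14 .
\]
Finally, $m\ge N(\chi_0,\theta)/4$.
\end{proof}

Together with Theorem \ref{thmreuse} and Remark \ref{remtheta}, this determines the complexity of the class \eqref{span}. For fixed $\eta$, the optimal worst-case number of evaluations needed to halve the error is $\Theta(N(\chi,\theta))$, uniformly in $\chi$ and $\theta$. In particular, no acceleration is possible for $\theta=1$, while every fixed $\theta<1$ gives the exponent $2/3$.

\subsection{Two-line problem}\label{sectwo}
Let $0<\varphi<\pi/4$ and
\[
F_1(x)=x^{(2)}\sin\varphi+x^{(1)}\cos\varphi,\qquad F_2(x)=x^{(2)}\sin\varphi-x^{(1)}\cos\varphi .
\]
Here $\bar x=0$, $\rho=1$ and $\chi=1/\sin\varphi$.

If $x_0\ne0$ solves one of the equations, the block consists of the other equation, for every $\theta$. So \eqref{abnk} with $\alpha_k=1$ and \eqref{adaptive} with $\delta=1$ both project alternately onto the two lines, and
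\[
\|x_{k+1}\|=\cos(2\varphi)\,\|x_k\|=(1-2\chi^{-2})\|x_k\| .
\]
The quadratic dependence in \eqref{baseline} is therefore attained. The factor \eqref{xyfactor} equals zero here, and so does its constant stepsize counterpart in \cite[Theorem 3.1]{XY}. Hence those two estimates do not hold as stated.

The same system limits what bounded momentum can achieve. Let $x_0=(0,1)^T$ and
\[
x_k=x_0-\sum_{j<k}\lambda_{kj}q_j,\qquad|\lambda_{kj}|\le C(k-j),
\]
where $q_j$ is as in \eqref{abnk} and equal residuals receive equal weights. Heavy-ball and Nesterov iterations with stepsizes in $[0,2]$ and momentum parameters in $[0,1]$ have this form with $C=4$. All iterates lie on the second axis, where $q_j=\chi^{-2}x_j$. By induction,
\[
\|x_k-x_0\|\le\tfrac32C\chi^{-2}k^2<\tfrac12\qquad\text{for }k<\chi/\sqrt{3C}.
\]
So no iteration of this form improves on the exponent $1$ of Theorem \ref{thmmom}.

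\section{Conclusions}\label{sec5}
Greedy averaging block Kaczmarz methods can be accelerated under the tangential cone condition with any $\eta<1$, without convexity, a Lipschitz Jacobian or a rank assumption. For fixed $\eta$ and $\theta<1$, momentum reduces the number of averaged steps per halving of the error from order $\chi^2$ to order $\chi\log m$. Block reuse reduces the number of evaluations to order $\min\{\chi^2,(\chi/(1-\theta))^{2/3}\}$, which is optimal among greedy block sequences for every $\theta$. These are worst-case results, and the practical performance of the two methods has not been tested here.

\begin{thebibliography}{99}
\bibitem{AHW} P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. \emph{Advances in Neural Information Processing Systems}, 8, 1995.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.
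\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{ACM Symposium on Theory of Computing}, 2011.
\bibitem{DWZ} R. Ding, D. Wang and J. Zou. Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations. arXiv:2603.26381, 2026.
\bibitem{GPS} A. Gilpin, J. Pe\~na and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. \emph{Mathematical Programming}, 133:279--298, 2012.
\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numerische Mathematik}, 72:21--37, 1995.
\bibitem{JBXL} N. Jiang, W. Bao, L. Xing and W. Li. On convergence of greedy block nonlinear Kaczmarz methods with momentum. arXiv:2503.10172, 2025.
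\bibitem{LBXL} Y. Lv, W. Bao, L. Xing and W. Li. A class of pseudoinverse-free greedy block nonlinear Kaczmarz methods for nonlinear systems of equations. arXiv:2304.13220, 2023.
\bibitem{Nec} I. Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM Journal on Matrix Analysis and Applications}, 40(4):1425--1452, 2019.
\bibitem{Nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nes05} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.
\bibitem{SP} N. Soheili and J. Pe\~na. A smooth perceptron algorithm. \emph{SIAM Journal on Optimization}, 22(2):728--737, 2012.
\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{WLBG} Q. Wang, W. Li, W. Bao and X. Gao. Nonlinear Kaczmarz algorithms and their convergence. \emph{Journal of Computational and Applied Mathematics}, 399:113720, 2022.
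\bibitem{XY} A-Q. Xiao and J.-F. Yin. On averaging block Kaczmarz methods for solving nonlinear systems of equations. arXiv:2307.15283, 2023.
\bibitem{ZWZ} J. Zhang, Y. Wang and J. Zhao. On maximum residual nonlinear Kaczmarz-type algorithms for large nonlinear systems of equations. \emph{Journal of Computational and Applied Mathematics}, article 115065, 2023.
\end{thebibliography}
\end{document}
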